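\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{The jumps of stable marriage rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Sandholtz and Tai show that, with finitely many types and strict preferences, the set of stable matchings is continuous in the population exactly where it is a singleton. We extend this to arbitrary Polish type spaces with continuous utilities, at populations where ties are negligible. We also strengthen it from the correspondence to each of its selections: near such a population, every stable rule approaches both the highest and the lowest stable welfare of each side. Suppose in addition that one side's types allow arbitrary outside options, and that this side is atomless or can vary in quality. Then every stable matching is a limit of unique stable matchings of nearby populations, so every rule approaches all of them. With a fixed finite set of types this last conclusion fails, and recognizing such limits is NP-complete.
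\end{abstract}

\section{Introduction}

A marriage market in the sense of \citet{GS62} can have many stable matchings, and a clearinghouse or a modeler has to pick one. \citet{BB02} give each of finitely many types a divisible mass, which makes it possible to ask how the outcome responds to small changes in the population $p$. \citet{ST26} prove that the set $f(p)$ of stable matchings is continuous at $p$ exactly when it has one element.

Their theorem says that under multiplicity, some stable matching is lost after some perturbation. It leaves open whether others survive, in which case a well-chosen \textbf{stable rule} (a selection from $f$) could still be continuous. It does not measure the discontinuity, and its proof needs finitely many types. We address all three points. Informally, our main results are as follows.

\begin{thm*}
Let types lie in Polish spaces, let utilities be continuous, and let ties be negligible at $p$ (Definition~\ref{def:regular}).
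\begin{enumerate}
\item $f$ is continuous at $p$ if and only if $f(p)$ is a singleton.
\item Under every stable rule, the oscillation at $p$ of either side's welfare equals its entire range over $f(p)$.
\item Suppose the type space allows women arbitrary outside options, and either women are atomless at $p$ or their quality can vary. Then every matching in $f(p)$ is a limit of unique stable matchings of nearby populations.
\end{enumerate}
\end{thm*}

We first describe some settings covered by these results and some consequences.

\paragraph*{Finitely many types.}
In the model of Sandholtz and Tai, no stable rule is continuous at any point of multiplicity. Varying one mass is enough. After any increase in its own mass, a type fares no better than in its worst stable matching, and after any decrease it fares no worse than in its best. Part 3 fails here, and deciding whether a given matching is such a limit is NP-complete.

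\paragraph*{School choice.}
In the model of \citet{AL16}, one side is finite and the other is a continuum. Again no stable rule is continuous at any point of multiplicity. No smoothness of demand is needed.

\paragraph*{Negative implications.}
Under the hypotheses of part 3, a nonempty-valued refinement of stability with a closed graph cannot exclude any stable matching at $p$. Every rule, including a side-optimal one, comes arbitrarily close to each of them on nearby populations.

\paragraph*{Positive implications.}
Under the same hypotheses, $f(p)$ is exactly the set of outcomes that cannot be ruled out by someone who knows the population up to an arbitrarily small error. This is true whichever stable rule the market uses.

\vspace{\baselineskip}
Besides \citet{ST26}, the closest work is \citet{AL16}. For finitely many schools, they prove generic uniqueness under a smoothness condition and continuity at points of uniqueness, and they show that under multiplicity stable matchings can be destroyed by perturbation. Our model is a special case of that of \citet{GK21}, from whom we take the compactness argument and the idea of approximating a stable matching by a sample from it. Other continuum models include \citet{CKK19} and \citet{GV26}. The effects of entry, imbalance and capacity changes in discrete markets are studied by \citet{BR02}, \citet{AKL17} and \citet{GNSV24}.

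Part 3 is an analogue of the structure theorem of \citet{WY07} for rationalizability. Its proof uses truncated preferences, as in \citet{GSo85}, but only a vanishing mass of agents truncates. \citet{C16} proves a hardness result in the same spirit as ours, for matchings reachable by sequential entry.

Section 2 sets out the model, and Section 3 develops the tools. Section 4 states and proves the theorems. Section 5 applies them to large discrete markets.

\section{Model}

Man types and woman types form disjoint Polish spaces $M$ and $W$. An isolated point $o$ stands for being single. Write $\bar M=M\cup\{o\}$ and $\bar W=W\cup\{o\}$. Men's and women's utilities are continuous functions $u:M\times\bar W\to\mathbb R$ and $v:\bar M\times W\to\mathbb R$. These data stay fixed. What varies is the \textbf{population} $p=(\mu,\nu)$, a pair of nonzero finite Borel measures on $M$ and $W$.

A \textbf{couple} is an element of $C=(\bar M\times\bar W)\setminus\{(o,o)\}$, and its \textbf{members} are its coordinates other than $o$. A \textbf{matching} of $p$ is a finite Borel measure $Q$ on $C$ with
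\[
Q(A\times\bar W)=\mu(A),\qquad Q(\bar M\times B)=\nu(B)
\]
for all Borel $A\subseteq M$ and $B\subseteq W$. Measures carry the weak topology, which is metrizable. If matchings converge, so do their populations.

\begin{defn}
A set $S\subseteq C$ is \textbf{individually rational} if $u(m,w)\ge u(m,o)$ and $v(m,w)\ge v(o,w)$ for all $(m,w)\in S\cap(M\times W)$. A pair $(m,w)\in M\times W$ \textbf{blocks} $S$ if there are $(m,w'),(m',w)\in S$ with
\[
u(m,w)>u(m,w'),\qquad v(m,w)>v(m',w).
\]
The set $S$ is \textbf{stable} if it is individually rational and unblocked. A matching is stable if its support is. We write $f(p)$ for the set of stable matchings of $p$.
\end{defn}

A finite set $N$ of types is \textbf{strict} if each of its members strictly ranks $o$ and the types of the other side in $N$. A population or matching is \textbf{simple} if its types form a finite strict set. The model of \citet{ST26} is the case in which $M\cup W$ is finite and strict and all masses are positive.

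\begin{example}\label{ex:cyclic}
Take three types on each side, each of unit mass. With indices modulo $3$, let the rankings be
\[
m_k:\ w_{k-1}\succ w_k\succ w_{k+1}\succ o,\qquad
w_k:\ m_{k-1}\succ m_k\succ m_{k+1}\succ o.
\]
Giving all men their first choices is stable, as is giving all women theirs. So is the compromise $Q^0$ that matches $m_k$ with $w_k$.
\end{example}

With multidimensional types, continuous utilities necessarily have ties. We require only that they be negligible, in the following sense.

\begin{defn}\label{def:regular}
A population $p=(\mu,\nu)$ is \textbf{regular} if it satisfies two conditions.
\begin{itemize}
\item[(R1)] For $\mu$-almost every $m$ and every $w\in\supp\nu\cup\{o\}$,
\[
\nu\big(\{w'\in W\setminus\{w\}:u(m,w')=u(m,w)\}\big)=0.
\]
The same holds with the sides exchanged.
\item[(R2)] Every pair in $\supp\mu\times\supp\nu$ that both members weakly prefer to being single is a limit of pairs in that set that both members strictly prefer to being single.
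\end{itemize}
\end{defn}

Simple populations are regular. So are the populations of \citet{AL16}, in which students rank schools strictly and each school's indifference classes are null.

The correspondence $f$ is \textbf{lower hemicontinuous} at $p$ if, whenever $p^n\to p$ and $Q\in f(p)$, there are $Q^n\in f(p^n)$ converging to $Q$ along a subsequence. Upper hemicontinuity always holds (Lemma~\ref{lem:compact}), so continuity reduces to this property.

\begin{defn}
A \textbf{stable rule} is any function $g$ with $g(p)\in f(p)$ for all $p$. A \textbf{welfare index} for men is a function
\[
V(Q)=\int_{M\times\bar W}\psi\big(m,u(m,w)\big)\,dQ(m,w),
\]
where $\psi$ is bounded, continuous, and nondecreasing in its second argument. Indices for women are defined symmetrically. Every index is continuous in $Q$.
\end{defn}

\begin{rem}
Neither regularity condition can simply be dropped. If one woman type is indifferent between two man types in excess supply, and everyone is acceptable, then $f$ is locally continuous and multi-valued.

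For (R2), take Lebesgue measure on two copies of $[0,1]$, with $u(m,w)=-|m-w|$, $v(m,w)=m+1$, and outside options worth $0$. Condition (R1) holds. Leaving everyone single is a continuous stable rule, although the diagonal matching is also stable and is better for women.
\end{rem}

\section{Structure of $f(p)$}

We use one result from the finite theory.

\begin{lem}[\citealp{BB02}, Corollary 1 and Theorem 9]\label{lem:BB}
Every simple population has a stable matching. It has only one if it is \textbf{strongly nondegenerate}, meaning that $\mu(A)\ne\nu(B)$ for all nonempty $A\subseteq\supp\mu$ and $B\subseteq\supp\nu$.
\end{lem}

The next lemma is known in substance \citep{GK21}. We include its short proof.

\begin{lem}[Compactness]\label{lem:compact}
If $p^n\to p$ and $Q^n\in f(p^n)$, then a subsequence of $Q^n$ converges to an element of $f(p)$. Every $f(p)$ is nonempty and compact.
\end{lem}

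\begin{proof}
The populations are tight and have bounded mass, so the same is true of the $Q^n$. By Prokhorov's theorem a subsequence converges to some $Q$, which is a matching of $p$. Along this subsequence, every neighborhood of a point of $\supp Q$ eventually meets $\supp Q^n$. A violation of stability consists of strict inequalities at one or two points of the support, so it would pass to $Q^n$. Hence $Q\in f(p)$. Taking $p^n=p$ gives compactness.

A finitely supported population has a stable matching: break ties arbitrarily and apply Lemma~\ref{lem:BB}. Such populations are dense, so every $f(p)$ is nonempty.
\end{proof}

Let $S$ be a set of couples on a finite strict set of types, each of which appears in $S$. The \textbf{cutoff} of type $i$ is its least preferred couple in $S$. We write $c_i(Q)$ for the cutoff in $\supp Q$. Stability of $S$ is equivalent to the following condition:
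\begin{equation}\label{eq:cutoff}
\text{each couple on these types has a member who ranks it weakly below its cutoff.}
\end{equation}
For a type $i$ and an option $h$, let $F_{i,h}(Q)$ be the fraction of the mass of $i$ that receives $h$ or better. These numbers describe the lottery that $i$ faces.

Our first tool compares \emph{every} stable matching of one population with \emph{every} stable matching of another. Its proof is a counting argument of the kind behind the rural hospitals theorem.

\begin{lem}[Comparison]\label{lem:compare}
Let $p=(\mu,\nu)$ and $p'=(\mu',\nu')$ be simple populations with the same types, with $\mu'\ge\mu$ and $\nu'\le\nu$. Let $Q\in f(p)$ and $Q'\in f(p')$. If $\mu'_m>\mu_m$, then $F_{m,h}(Q')\le F_{m,h}(Q)$ for all $h$.
\end{lem}

\begin{proof}
Put $Z=Q'-Q$. Say that type $i$ \emph{loses} if $Z_e>0$ for some couple $e$ containing $i$ with $e\preceq_i c_i(Q)$. Say that $i$ \emph{gains} if $Z_{e'}<0$ for some couple $e'$ containing $i$ with $e'\preceq_i c_i(Q')$.

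No type does both. Otherwise $e\in\supp Q'$ and $e'\in\supp Q$, so
\[
e\preceq_i c_i(Q)\preceq_i e'\preceq_i c_i(Q')\preceq_i e.
\]
This forces $e=e'$, which is impossible. By \eqref{eq:cutoff} for $Q$, each couple with $Z_e>0$ has a member who loses. By \eqref{eq:cutoff} for $Q'$, each couple with $Z_e<0$ has a member who gains.

Let $A$ be the set of men who do not lose and $B$ the set of women who lose. Feasibility gives
\begin{equation}\label{eq:count}
\sum_{a\in A}(\mu'_a-\mu_a)+\sum_{b\in B}(\nu_b-\nu'_b)
=\sum_{a\in A,\ b\notin B}Z_{a,b}-\sum_{a\notin A,\ b\in B}Z_{a,b},
\end{equation}
where the complements include $o$. A couple in the first sum on the right has no member who loses, so $Z_{a,b}\le0$. In the second sum all members lose, so none gains and $Z_{a,b}\ge0$. All terms on the left are nonnegative. Therefore every term in \eqref{eq:count} vanishes.

In particular $m\notin A$, and $Z_{m,w}=0$ for all $w\in B$. Consider a couple $(m,w)$ that $m$ strictly prefers to $c_m(Q)$. By \eqref{eq:cutoff}, $w\ne o$ and $w$ ranks this couple weakly below $c_w(Q)$. If $Z_{m,w}>0$, then $w\in B$, a contradiction. Thus $Q'_{m,w}\le Q_{m,w}$.

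Since $\mu'_m>\mu_m$, this proves the claim when $h$ is strictly above the cutoff of $m$ in $Q$. For all other $h$ we have $F_{m,h}(Q)=1$.
\end{proof}

The following notion connects $f$ with its selections.

\begin{defn}
A matching $Q$ is \textbf{selectable} if there are simple populations $p^n$ with $f(p^n)=\{Q^n\}$ and $Q^n\to Q$.
\end{defn}

Selectable matchings are stable, and a matching that is a limit of selectable matchings is selectable. Every stable rule $g$ has $g(p^n)=Q^n$, so every rule approaches every selectable matching.

Regard couples as edges of a graph. A \textbf{stable tree} is a stable set $T$ whose types form a finite strict set $N$ and which is a spanning tree on $N\cup\{o\}$. The edge count in the next proof is that of \citet[Lemma 8]{ST26}.

\begin{lem}[Trees]\label{lem:tree}
A matching is selectable if and only if it is a limit of matchings supported within stable trees. In that case the unique stable matchings $Q^n$ can be chosen with rational masses.
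\end{lem}

\begin{proof}
Let $T$ be a stable tree with types $N$. The linear map from weights on $T$ to masses on $N$ is injective, as one sees by repeatedly removing a leaf other than $o$. Since $|T|=|N|$, it is bijective. Strong nondegeneracy therefore excludes only finitely many hyperplanes of weights. Any nonnegative weights on $T$ are a limit of positive rational weights off these hyperplanes. Each such choice is a stable matching, and by Lemma~\ref{lem:BB} it is the only one for its population. A diagonal argument handles limits.

Conversely, let $p$ be simple with $f(p)=\{Q\}$. Approximate $p$ by strongly nondegenerate populations with the same type set $N$. Their stable matchings converge to $Q$ by Lemma~\ref{lem:compact}. The support of each is connected on $N\cup\{o\}$, because a component without $o$ would have equal masses of men and women. By \eqref{eq:cutoff}, each of its edges is the cutoff of a member, so it has at most $|N|$ edges. It is therefore a stable tree.
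\end{proof}

\begin{example}\label{ex:notsel}
In Example~\ref{ex:cyclic}, $Q^0$ is not selectable. Any matching near $Q^0$ uses all three couples $(m_k,w_k)$, and a stable tree must also join some type to $o$. If that type is $m_k$, he blocks with $w_{k+1}$. If it is $w_k$, she blocks with $m_{k+1}$.

The same argument applies if each woman type is spread over a short interval of qualities, short enough to preserve all the original comparisons.
\end{example}

The last tool passes from regular populations to simple ones.

\begin{lem}[Sampling]\label{lem:sample}
If $p$ is regular, every $Q\in f(p)$ is a limit of simple stable matchings $Q^n$. If $\nu$ is also atomless, each $Q^n$ can be chosen with two further properties.
\begin{enumerate}
\item[(a)] Each of its woman types lies in exactly one couple of its support.
\item[(b)] One can add a distinct new woman type arbitrarily near each existing one, keeping the set of types strict.
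\end{enumerate}
\end{lem}

\begin{proof}
Draw couples $(m_k,w_k)$, $k\ge1$, independently from $Q/Q(C)$. Almost surely the following hold.
\begin{enumerate}
\item All draws lie in $\supp Q$, and their empirical measures, scaled to mass $Q(C)$, converge to $Q$ \citep{V58}.
\item Each open set meeting $\supp\mu$ contains $m_k$ for infinitely many $k$, and likewise for women.
\item If $k\notin\{i,j\}$, $m_i\ne o$ and $w_k\ne o$, then $m_i$ is not indifferent between $w_k$ and $o$. Nor is he indifferent between $w_k$ and $w_j$, unless $w_k=w_j$. The same holds with the sides exchanged.
\end{enumerate}
In property 3 we allow $i=j$. It follows from (R1), since $w_k$ is independent of $(m_i,w_j)$ and its law on $W$ is proportional to $\nu$. Fix a sample with these properties.

Two distinct sampled women come from different draws, at least one of which is not draw $i$. So $m_i$ ranks them strictly, and symmetrically for women. The only possible ties among sampled types are thus between $o$ and the partner from the same draw. Call a draw \emph{exceptional} if it has such a tie. By property 3, neither type of an exceptional draw occurs in another draw. A finite set of sampled types is strict provided it does not contain both types of an exceptional draw.

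Take the first $n$ draws. Replace each exceptional one by a pair $(m_k,w_l)$ within distance $1/n$ of it that both members strictly prefer to being single. Use indices beyond $n$, with $k\ne l$ and no index used twice. This is possible by (R2), continuity, and property 2. The resulting set of couples is individually rational, and its types are strict.

It is also unblocked if the replacements are close enough. Indeed, consider two different original draws, at least one of them exceptional. The man of one and the woman of the other do not block. The draws share no type, so by property 3 the inequality that prevents blocking is strict. These finitely many strict inequalities survive small replacements. Giving each of the $n$ couples mass $Q(C)/n$ yields $Q^n$, and $Q^n\to Q$.

If $\nu$ is atomless, the sampled women are almost surely distinct, which gives (a). For (b), take the new types from further unused draws.
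\end{proof}

\section{Continuity}

Our first theorem places no restriction on the Polish spaces $M$ and $W$. For a finite strict set of types, part (i) is the theorem of \citet{ST26}.

\begin{thm}\label{thm:jump}
Let $p=(\mu,\nu)$ be regular.
\begin{enumerate}
\item[(i)] $f$ is continuous at $p$ if and only if $|f(p)|=1$.
\item[(ii)] For every stable rule $g$ and every welfare index $V$ of either side,
\[
\limsup_{q\to p}V(g(q))=\max_{Q\in f(p)}V(Q),\qquad
\liminf_{q\to p}V(g(q))=\min_{Q\in f(p)}V(Q).
\]
\item[(iii)] If $\mu$ or $\nu$ has finite support and $|f(p)|>1$, then no stable rule is continuous at $p$.
\end{enumerate}
\end{thm}

So every rule reaches the extremes of $f(p)$. Example~\ref{ex:notsel} shows that intermediate matchings need not be selectable. They become selectable once the type space of one side is rich enough.

\begin{defn}
Women's \textbf{outside options are free} if for every $w\in W$ and $r\in\mathbb R$ there is $z\in W$ with $v(o,z)=r$ such that $u(m,z)=u(m,w)$ and $v(m,z)=v(m,w)$ for all $m\in M$.

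Women's \textbf{quality is free} if for every $w\in W$ there is a continuous path $(w^\theta)_{\theta\ge0}$ in $W$, with $w^0=w$, along which $u(m,w^\theta)$ strictly decreases for every $m\in M$.
\end{defn}

These conditions concern which types are possible, not which are present at $p$. Both hold if a woman's type includes two real coordinates, one giving her utility of being single and one added to every man's utility from her.

\begin{thm}\label{thm:all}
Suppose women's outside options are free, and let $p=(\mu,\nu)$ be regular. If $\nu$ is atomless or women's quality is free, then every $Q\in f(p)$ is selectable. Consequently, for every stable rule $g$, the set of limits of $g(p^n)$ along sequences $p^n\to p$ is exactly $f(p)$.
\end{thm}

The second half of Example~\ref{ex:notsel} shows that atomlessness alone does not suffice.

\subsection{Proof of Theorem \ref{thm:jump}}

The plan is to reach a simple population by sampling, and then to shrink or expand one side slightly.

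\begin{proof}
We first show that each index $V$ attains its maximum and its minimum over $f(p)$ at selectable matchings. By symmetry, let $V$ be an index for men.

Suppose first that $p$ is simple. For all but finitely many $t\in(0,1)$, the population $((1-t)\mu,\nu)$ is strongly nondegenerate. Let $R^t$ be its unique stable matching. Lemma~\ref{lem:compare} gives
\[
F_{m,h}(R^t)\ge F_{m,h}(Q)\qquad\text{for all $m$, $h$ and $Q\in f(p)$}.
\]
By Lemma~\ref{lem:compact}, $R^t$ has a limit point $R\in f(p)$ as $t\downarrow0$. It is selectable and satisfies the same inequalities. Each man type's lottery in $R$ thus stochastically dominates its lottery in $Q$, so $V(R)\ge V(Q)$. Using $((1+t)\mu,\nu)$ gives the minimum.

Now let $p$ be regular, and let $Q$ maximize $V$ on $f(p)$. Lemma~\ref{lem:sample} gives simple $Q^n\in f(p^n)$ converging to $Q$. Choose selectable $R^n\in f(p^n)$ with $V(R^n)\ge V(Q^n)$. A subsequence converges to a selectable $R\in f(p)$, and $V(R)\ge V(Q)$. The minimum is treated in the same way.

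\emph{Part (i).} If $f(p)$ is a singleton, Lemma~\ref{lem:compact} gives continuity. Conversely, suppose $f$ is lower hemicontinuous at $p$. Take a selectable $R\in f(p)$, with $f(p^n)=\{R^n\}$ and $R^n\to R$. Every $Q\in f(p)$ must be a subsequential limit of $R^n$, so $Q=R$.

\emph{Part (ii).} By Lemma~\ref{lem:compact}, all limit points of $V(g(q))$ as $q\to p$ lie between the minimum and the maximum. Both are limit points, because $g$ approaches every selectable matching.

\emph{Part (iii).} Say $\nu$ has finite support. By (ii), it suffices to show that some index is nonconstant on $f(p)$. Suppose not. Take $\psi(m,t)=\phi(m)\chi(t)$, where $\phi\ge0$ and $\chi$ are bounded and continuous and $\chi$ is nondecreasing. The integrals of these functions determine a finite measure on $M\times\mathbb R$. Hence all $Q\in f(p)$ induce the same distribution $\lambda$ of $(m,u(m,w))$.

By (R1), almost every $m$ has distinct utilities for the finitely many options in $\supp\nu\cup\{o\}$. So for each such option $w$ and each Borel $A\subseteq M$,
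\[
Q(A\times\{w\})=\lambda\big(\{(m,u(m,w)):m\in A\}\big).
\]
Feasibility determines the masses of single women. Thus $|f(p)|=1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

We give each fully matched man type a fallback partner. She is a near copy of his worst partner, slightly less attractive to him, and she would rather be single than accept anyone below him. These types connect the support to $o$ and turn it into a stable tree. By Lemma~\ref{lem:tree}, a vanishing mass of them is enough.

\begin{proof}
\emph{Case 1: $\nu$ is atomless.} By Lemma~\ref{lem:sample}, it suffices to show that a simple stable matching $Q$ with properties (a) and (b) is selectable. Let $S=\supp Q$. Let $M_0$ be its set of man types, and put $M_1=\{m\in M_0:(m,o)\notin S\}$. For $m\in M_1$, let $w_m$ be his worst partner in $S$. By (a), these women are distinct.

Use (b) to add a twin near each $w_m$. Call $w_m$ the \emph{original} of her twin, and let every old type and $o$ be its own original. Take the twins so close that
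\begin{itemize}
\item each twin ranks $M_0\cup\{o\}$ as her original does, and
\item each man in $M_0$ compares two options with different originals as he compares the originals.
\end{itemize}
Of $w_m$ and her twin, let $y_m$ be the one that $m$ prefers. Obtain $z_m$ from the other by changing her outside option, so that it lies strictly below $m$ and strictly above every man in $M_0$ whom she ranks below $m$. The original of $z_m$ is again $w_m$.

Form $T$ from $S$ by replacing, for each $m\in M_1$, the couple $(m,w_m)$ with the three couples
\[
(m,y_m),\qquad(m,z_m),\qquad(o,z_m).
\]
The types of $T$ are strict, and $T$ is individually rational. Each man is joined to $o$ either directly or through $z_m$, and all other women are leaves. So $T$ is a spanning tree. The cutoff partner of $m\in M_1$ in $T$ is $z_m$, and that of any other man is $o$.

Suppose $(a,b)$ blocks $T$, and let $\hat b$ be the original of $b$. If $a\in M_1$, then $b\ne z_a$, since $z_a$ is his worst partner. Also $b\ne y_a$, since $a$ is her only partner. So in every case $b$ and the cutoff partner of $a$ in $T$ have different originals. It follows that $a$ strictly prefers $\hat b$ to his cutoff partner in $S$.

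We claim that $\hat b$ strictly prefers $a$ to her partner in $S$. If $b$ is none of the $z_m$, this holds because $b$ has the same ranking and the same partner as $\hat b$. If $b=z_m$, then $a\ne m$ and $b$ prefers $a$ to $o$. By the choice of her outside option she prefers $a$ to $m$, and so does $\hat b=w_m$. Thus $(a,\hat b)$ blocks $S$, a contradiction.

Hence $T$ is a stable tree. Moving the mass of each $(m,w_m)$ to $(m,y_m)$ turns $Q$ into a matching supported within $T$, which is selectable by Lemma~\ref{lem:tree}. As the twins approach their originals, these matchings converge to $Q$.

\emph{Case 2: quality is free.} By Lemma~\ref{lem:sample}, we may assume that $Q$ and its population $(\mu,\nu)$ are simple. For each woman type $w$, divide $[0,\nu_w]$ into consecutive closed intervals, one of length $Q_{m,w}$ for each $m\in\bar M$ with $Q_{m,w}>0$. Order them from her best partner to her worst. Fix $\delta>0$. Give the woman at position $\tau$ the type $w^{\delta\tau}$ and the partner assigned to her interval. With Lebesgue measure on positions, this defines a matching $Q_\delta$, and $Q_\delta\to Q$ as $\delta\downarrow0$.

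For small $\delta$, all the strict comparisons among the old types and $o$ persist. The population of $Q_\delta$ then has no ties on its support, so it is regular. Its women are atomless, and $Q_\delta$ is individually rational.

Suppose that $m$ blocks with $w^{\delta\tau}$, who leaves a partner $m'$. Then $w$ strictly prefers $m$ to $m'$. The partner whom $m$ leaves must also be a version of $w$, since otherwise $(m,w)$ would block $Q$. Call her $w^{\delta\tau'}$. As $m$ gains, $\tau<\tau'$. But $\tau'$ lies in the interval of $m$, which precedes the interval of $m'$ containing $\tau$. This is a contradiction.

So $Q_\delta$ is stable. It is selectable by Case 1, and therefore so is $Q$.

The last assertion of the theorem follows from Lemma~\ref{lem:compact} and the definition of selectability.
\end{proof}

\subsection{A fixed finite set of types}

In this subsection $M\cup W$ is finite and strict and all masses are positive, as in \citet{ST26}. Here the full jump in a type's lottery occurs along a single coordinate. Let $e_i$ denote a unit mass of type $i$.

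\begin{prop}\label{prop:one}
Let $i$ be a type and $0<t<p_i$. For all $Q^+\in f(p+te_i)$, all $Q^-\in f(p-te_i)$, and every option $h$,
\[
F_{i,h}(Q^+)\le\min_{f(p)}F_{i,h}\le\max_{f(p)}F_{i,h}\le F_{i,h}(Q^-).
\]
The outer inequalities become equalities in the limit $t\downarrow0$.
\end{prop}

\begin{proof}
By symmetry, let $i$ be a man type. Apply Lemma~\ref{lem:compare} to the pairs of populations $(p,p+te_i)$ and $(p-te_i,p)$. The limits follow from Lemma~\ref{lem:compact}.
\end{proof}

By Lemma~\ref{lem:tree}, a matching is now selectable exactly when its support lies within a stable tree, since there are only finitely many trees. The proof of Theorem~\ref{thm:jump} shows that the two side-optimal matchings always pass this test. For other matchings the test is hard.

\begin{prop}\label{prop:np}
Given a finite strict market with unit masses and a stable perfect matching $Q$, it is NP-complete to decide whether $Q$ is selectable.
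\end{prop}

\begin{proof}
A stable tree containing $\supp Q$ is a certificate. For hardness we reduce from satisfiability.

For each variable $x$, create a man $a_x$ representing the literal $x$ and a woman $b_x$ representing $\neg x$. They rank each other first. For each clause, take a copy of Example~\ref{ex:cyclic}. In the list of its $w_0$, insert the men representing the clause's positive literals between $m_0$ and $m_1$. In the list of its $m_0$, insert the women representing its negative literals between $w_0$ and $w_1$. After its first choice, each literal type lists the clause types that list it. All unspecified orders are arbitrary, and all other partners are unacceptable.

Let $Q$ match each $a_x$ with $b_x$ and equal $Q^0$ on each copy. It is stable, because $Q^0$ is stable and the literal types have their first choices.

Suppose a stable tree $T$ contains $\supp Q$. As in Example~\ref{ex:notsel}, no clause type is joined to $o$. So each copy is joined to one of its literal types. We cannot have both $a_x$ and $b_x$ joined to clause types, since they would block. Making all literals joined to clause types true therefore satisfies the formula.

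Conversely, take a satisfying assignment. Start from $\supp Q$ and join each true literal type to $o$. In a clause with a true positive literal, join $w_0$ to her favorite such literal, and add $(m_0,w_2)$ and $(m_2,w_1)$. In any other clause, do the same with the sides exchanged. This gives an individually rational spanning tree.

We check that it is unblocked. A false literal type has only its first choice, so it is in no blocking pair. A clause type never strictly prefers a true literal to its cutoff. Finally, consider a copy of the first kind. Each $m_k$ prefers only $w_{k-1}$ to his cutoff. He is her last acceptable partner and she is not joined to $o$, so they do not block. Copies of the second kind are symmetric.
\end{proof}

\section{Approximation by discrete markets}

A discrete market has finitely many agents, whose utilities are given by their types. We describe it by its type counts $k$, and we describe a matching of its agents by its couple counts $X$. The matching is stable exactly when $X\in f(k)$. Stability depends only on the support, so $f(k/a)=f(k)/a$ for $a>0$.

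\begin{prop}[Selection]\label{prop:discrete}
Let $Q\in f(p)$ be selectable. There are discrete markets $k^n$ and integers $a_n\to\infty$ with $k^n/a_n\to p$, such that each market has exactly one stable count matrix $X^n$, and $X^n/a_n\to Q$.
\end{prop}

\begin{proof}
Take the rational matchings $Q^n$ of Lemma~\ref{lem:tree}. Let $a_n\ge n$ clear their denominators, and put $X^n=a_nQ^n$.
\end{proof}

Proposition 4 of \citet{ST26} shows that when $|f(p)|>1$, \emph{some} stable matching is avoided by some sequence of discrete markets. Under the hypotheses of Theorem~\ref{thm:jump}(iii), or those of Theorem~\ref{thm:all} with $|f(p)|>1$, we have found at least two selectable matchings. So \emph{every} stable matching is avoided by some such sequence.

With finitely many types the sequence need not be chosen adversarially, since sampling noise has the same effect.

\begin{prop}[Random populations]
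Let $M\cup W$ be finite and strict, and let all masses in $p$ be positive. Let the counts $k^n_i$ be independent Poisson variables with means $np_i$. Let $R$ be either side-optimal matching in $f(p)$. For every $\varepsilon>0$,
\[
\liminf_{n\to\infty}\ \Pr\big[\text{every $Q\in f(k^n/n)$ is within $\varepsilon$ of $R$}\big]\ \ge\ 2^{-|M|-|W|}.
\]
Hence, if $|f(p)|>1$, no choice of stable outcomes $X^n$ makes $X^n/n$ converge in probability to a constant.
\end{prop}

\begin{proof}
Say $R$ is man-optimal. Consider the event that $\|k^n/n-p\|\le n^{-1/3}$, every man's count is below its mean, and every woman's count is above its mean. By the central limit theorem, its probability tends to $2^{-|M|-|W|}$.

For large $n$, all counts are positive on this event. Lemma~\ref{lem:compare} then gives $F_{m,h}(Q)\ge F_{m,h}(R)$ for all $m$, $h$ and $Q\in f(k^n/n)$. By Lemma~\ref{lem:compact}, any sequence of such matchings with $n\to\infty$ has a limit point in $f(p)$ satisfying the same inequalities. That limit point must be $R$. So on this event the matchings converge uniformly to $R$.

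If $|f(p)|>1$, the two side-optimal matchings differ, which gives the last claim.
\end{proof}

\section{Conclusion}

At regular populations on any Polish type spaces, the stable correspondence is continuous exactly where it is single-valued, and every stable rule oscillates between the extremes of stable welfare. If women's outside options are free, and women are atomless or their quality is free, every rule approaches every stable matching. With a fixed finite set of types, the selectable matchings are those that extend to stable trees, and recognizing them is NP-complete.

One case remains open. Suppose both sides of a regular population have infinite support and Theorem~\ref{thm:all} does not apply. If some rule is continuous there, Theorem~\ref{thm:jump} shows that all stable matchings agree on every welfare index. We do not know whether they must be the same matching.

\begin{thebibliography}{99}
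\bibitem[Cheng(2016)]{C16} Cheng, C.T., 2016. On the stable matchings that can be reached when the agents go marching in one by one. \emph{SIAM Journal on Discrete Mathematics}, 30(4).
\end{thebibliography}

\end{document}
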